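\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dev}{\mathit{dev}}
\newcommand{\hdev}{\widehat{\mathit{dev}}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}
\title{Optimal Estimation of the Adjusted Standard-deviatile\\ at Intermediate and Extreme Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adjusted standard-deviatile is the square root of a rescaled Bayes risk of the expectile. For a tail index $\gamma\in(0,1/2)$, Chen, Mao and Yang (2024) obtained asymptotically normal estimators of it, under conditions that confine the level to $1-\tau_n=o(n^{-1/2})$. We study one estimator for all high levels. First, we prove that it is asymptotically normal at intermediate and extreme levels, however slowly $\tau_n$ tends to one, for independent observations and for $\beta$-mixing time series. Next, we determine the minimax rate over second-order Pareto classes as a function of the level, and show that the estimator attains it with a threshold that does not depend on the level. The rate has a phase transition at $\gamma=1/4$. For $\gamma\le1/4$ and levels well below the threshold, the estimator also attains the exact minimax constant.
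\end{abstract}

\section{Introduction}

Minimizing an expected loss produces two risk measures, the minimizer and the minimum. They are the statistic and the deviation of \citet{RU13}, and the minimum is called the Bayes risk by \citet{FK21}. Under asymmetric squared loss the minimizer is the expectile $e_\tau$ of \citet{NP87}. \citet{CMY24} rescaled its Bayes risk so that it grows like the quantile $q_\tau$ as $\tau\uparrow1$. Their \emph{adjusted standard-deviatile}, or \emph{deviatile}, is
\begin{equation}\label{dev}
\dev_\tau(X)=\Big(\min_{y\in\mathbb R}E\Big[\frac{\tau}{1-\tau}(X-y)_+^2+(X-y)_-^2\Big]\Big)^{1/2}.
\end{equation}

For a heavy tail with index $0<\gamma<1/2$, they showed that $\dev_\tau\sim(\gamma^{-1}-1)^{-\gamma}(1-2\gamma)^{-1/2}q_\tau$ and estimated the right-hand side. Write $N=n(1-\tau_n)$, where $n$ is the sample size. Their Theorem 3 gives a limit law at rate $\sqrt N$, provided that $N\to\infty$ and
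\begin{equation}\label{old}
\sqrt N\,q_{\tau_n}^{-1}\to\lambda_1\in\mathbb R,\qquad \sqrt N A(n/N)\to\lambda_2\in\mathbb R,
\end{equation}
where $A$ is the second-order auxiliary function. Their Theorem 4 extrapolates from such a level to an extreme one, and their Theorems 5 and 6 treat $\beta$-mixing data. Since $\gamma<1/2$, the first condition in \eqref{old} forces $N=o(\sqrt n)$. Hence no level with $1-\tau_n\ge n^{-1/2}$ is covered, and no error of order $n^{-1/4}$ or smaller is guaranteed at any level. The sample version of \eqref{dev} does not settle the matter, since $(X-y)_+^2$ has infinite variance when $\gamma>1/4$. We know of no later work on estimating the deviatile.

More is known about related risk measures. High expectiles were estimated by \citet{DGS18}, and by \citet{DPS23} under $\beta$-mixing. Bias corrections were developed by \citet{GSU22} and \citet{DSU23}, and generalized Pareto extrapolation by \citet{ADNS25}. For a mean with infinite variance, \citet{P01} combined the empirical distribution with a fitted Pareto tail; see also \citet{J03} and, for the Expected Shortfall at a fixed level, \citet{NRZ10}. Lower bounds for the tail index are due to \citet{HW84} and \citet{D01}, among others. \citet{N14} also gave one for quantiles at levels of one particular order.

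In this paper we take the deviatile of Peng's fitted distribution, with the $k$ largest observations used for the tail. The construction is borrowed, and the contribution is its theory when $\tau_n$ and $k$ vary separately.
\begin{enumerate}
\item We prove asymptotic normality without either condition in \eqref{old} (Theorems \ref{clt} and \ref{mix}). The only bias condition on the right tail is the one that the Hill estimator needs, and it does not involve the level.
\item We find the minimax rate at every high level (Theorem \ref{minimax}). Let $b$ be the second-order exponent and $k_*=n^{2b/(1+2b)}$. If the left tail has a bounded fourth moment, the optimal relative error has order $k_*^{-1/2}(1+\log_+(k_*/N))$ for $N\le2k_*$. For $N>2k_*$ it has order
\[
N^{-1/2}\ \ (\gamma<\tfrac14),\qquad \sqrt{\log(N/k_*)/N}\ \ (\gamma=\tfrac14),\qquad N^{2\gamma-1}k_*^{1/2-2\gamma}\ \ (\gamma>\tfrac14).
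\]
The choice $k=\lceil k_*\rceil$ attains all these rates. We also find the cost of a heavier left tail, and the levels at which uniformly consistent estimation becomes impossible.
\item For $\gamma\le1/4$ and $N/k_*\to\infty$, we obtain the exact minimax constant (Theorem \ref{sharp}).
\end{enumerate}

Section \ref{prelim} collects the tail conditions, and Section \ref{expansion} expands the deviatile around a given distribution. Section \ref{estimation} contains the limit theorems and Section \ref{optimality} the minimax results. Section \ref{examples} gives examples, and Section \ref{conclusion} concludes. Proofs are in the Appendix.

\section{Preliminaries on 2RV and Hall Classes}\label{prelim}

Let $X$ have distribution function $F=1-\overline F$. Put $U(t)=F^{\leftarrow}(1-1/t)$ and $Q(v)=U(1/v)$, so that $q_\tau=Q(1-\tau)$. We write $\log_+y=\log(y\vee1)$. The notation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means that also $b_n\lesssim a_n$.

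\begin{definition}
We write $U\in2\mathrm{RV}_{\gamma,\rho}$, with $\rho\le0$, if there is a function $A(t)\to0$ of eventually constant sign such that
\[
\lim_{t\to\infty}\frac{U(ty)/U(t)-y^\gamma}{A(t)}=y^\gamma\,\frac{y^\rho-1}{\rho},\qquad y>0.
\]
The last fraction stands for $\log y$ if $\rho=0$.
\end{definition}

The function $|A|$ is then regularly varying with index $\rho$. Theorem B.2.18 of \citet{dHF06}, applied to $\log U(t)-\gamma\log t$, gives $A_0\sim A$ such that, for every $\eta>0$ and all sufficiently large $t$ and $ty$,
\begin{equation}\label{drees}
\Big|\frac{\log U(ty)-\log U(t)-\gamma\log y}{A_0(t)}-\frac{y^\rho-1}{\rho}\Big|\le\eta\,y^\rho\max(y^\eta,y^{-\eta}).
\end{equation}
For the minimax results we use a quantile version of the class of \citet{HW84}.

\begin{definition}
Fix $b,K>0$, $t_0>1$, $p\in[2,4]$ and $0<\gamma_-<\gamma_+<1/2$. The class $\mathcal H$ consists of all $F$ such that $E[X_-^p]\le K$ and, for some $\gamma_F\in[\gamma_-,\gamma_+]$ and $c_F\in[-K,K]$,
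\[
|\log U(t)-\gamma_F\log t-c_F|\le Kt^{-b},\qquad t\ge t_0.
\]
\end{definition}

\section{Expansions of the Deviatile}\label{expansion}

The conditions \eqref{old} control the remainder of an expansion in $\tau$. We avoid that remainder by expanding in the distribution. For $\tau\in[1/2,1)$ put $\kappa=(2\tau-1)/(1-\tau)$, so that the loss in \eqref{dev} is $y^2+\kappa y_+^2$.

\begin{proposition}\label{pert}
Let $F$ and $F_1$ have finite second moments, with upper quantile functions $Q$ and $Q_1$. Put $e=e_\tau(F)$ and $\Delta[g]=\int g\,d(F_1-F)$. Then
\begin{equation}\label{p1}
\dev_\tau^2(F_1)-\dev_\tau^2(F)=\Delta\big[(y-e)^2+\kappa(y-e)_+^2\big]-R,\qquad 0\le R\le\big(\Delta[y+\kappa(y-e)_+]\big)^2.
\end{equation}
Moreover, with $V$ uniform on $(0,1)$,
\begin{equation}\label{p2}
\dev_\tau^2(F_1)-\dev_\tau^2(F)\ge2\int_0^1\{Q-e+\kappa(Q-e)_+\}(Q_1-Q)\,dv+\Var\{Q_1(V)-Q(V)\}.
\end{equation}
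\end{proposition}

Relation \eqref{p1} drives the limit theorems, and \eqref{p2} gives the lower bounds on the rate.

\section{Estimation}\label{estimation}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and $\widehat\gamma=k^{-1}\sum_{i=0}^{k-1}\log(X_{n-i,n}/X_{n-k,n})$ the estimator of \citet{H75}. Following \citet{P01}, define a distribution $\widehat F$ by
\[
\int g\,d\widehat F=\frac1n\sum_{i=1}^{n-k}g(X_{i,n})+\frac kn\int_0^1g\big(X_{n-k,n}\,t^{-\widehat\gamma}\big)\,dt.
\]
Its high quantiles are those of \citet{W78}. Our estimator and its relative error are
\[
\hdev_\tau=\dev_\tau(\widehat F),\qquad \mathcal E_n=\hdev_{\tau_n}/\dev_{\tau_n}-1.
\]
We set $\hdev_\tau=0$ unless $X_{n-k,n}>0$ and $0<\widehat\gamma<1/2$. Computing it requires one convex minimization on the line.

The position of the level relative to the threshold is measured by $x_n=N/k$. For $\theta,t>0$ let
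\[
f_\theta(t)=\big((\theta/t)^\gamma-1\big)_+^2,\qquad g_0(\theta)=\int_0^1f_\theta(t)\,dt,\qquad g_1(\theta)=\int_0^1f_\theta(t)(-\log t-1)\,dt.
\]
Put $\theta_n=(Q(k/n)/e_{\tau_n})^{1/\gamma}$ and $d_n(t)=\log\{t^\gamma Q(kt/n)/Q(k/n)\}$. The influence function of the estimator will be
\[
\psi_n(v)=\frac{1-2\gamma}{2(1-\tau_n)}\times
\begin{cases}
g_0(\theta_n)+g_1(\theta_n)\{\log(k/(nv))-1\},&0<v<k/n,\\
(Q(v)/e_{\tau_n}-1)_+^2,&k/n\le v<1,
\end{cases}
\]
and its asymptotic variance and bias will be
\[
\omega_n^2=\frac1n\int_0^1\psi_n^2(v)\,dv,\qquad
B_n=\frac{1-2\gamma}{2\gamma x_n}\int_0^1\{g_1(\theta_n)+tf_{\theta_n}'(t)\}\,d_n(t)\,dt.
\]
We use the following conditions.
\begin{description}
\item[(A1)] $U\in2\mathrm{RV}_{\gamma,\rho}$ with $0<\gamma<1/2$ and $\rho\le0$, and $\sup_{y\ge t}|A(y)|=O(|A(t)|)$.
\item[(A2)] $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$.
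\item[(A3)] $\tau_n\to1$ and $\log_+(1/x_n)=o(\sqrt k)$.
\item[(A4)] For some $p\in[2,4]$, $E[X_-^p]<\infty$ and $n^{2/p-1}q_{\tau_n}^{-2}=o(\omega_n)$.
\end{description}
The last part of (A1) is automatic if $\rho<0$ or if $|A|$ is eventually monotone.

\subsection{Independence}

\begin{theorem}\label{clt}
Let $X_1,\dots,X_n$ be i.i.d.\ with $E[X^2]<\infty$, and assume (A1)--(A3). Then
\begin{equation}\label{order}
\frac1{\sqrt{k\vee N}}\lesssim\omega_n\lesssim\frac{1+\log_+(1/x_n)}{\sqrt k},
\end{equation}
and $B_n=O(\omega_n\sqrt k\,|A(n/k)|)$. If (A4) also holds, then
\[
(\mathcal E_n-B_n)/\omega_n\dto\mathcal N(0,1).
\]
\end{theorem}

\begin{remark}
By \eqref{order}, condition (A4) holds at all levels if $E[X_-^4]<\infty$, in particular for nonnegative losses. It holds with $p=2$ if $x_n$ and $\sqrt k/U(n/k)$ are bounded, which is the setting of \citet{CMY24}. Suppose that (A1) and \eqref{old} hold with $N\to\infty$. Then $k=\lfloor N\rfloor$ recovers their rate $N^{-1/2}$. If $\lambda_2=0$, we may let $k/N\to\infty$ slowly and obtain $\mathcal E_n=o_p(N^{-1/2})$.
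\end{remark}

\subsubsection{Intermediate level}

For $\rho<0$ the normalization is explicit. Let $m(\gamma)=-\log(\gamma^{-1}-1)+(1-\gamma)^{-1}+(1-2\gamma)^{-1}$.

\begin{corollary}\label{corint}
Assume all the conditions of Theorem \ref{clt}, with $\rho<0$.

(a) If $x_n\to x\in(0,\infty)$, then $\sqrt k\,\mathcal E_n\dto\mathcal N(\lambda\mu_x,v_x(\gamma))$, where, with $\theta=(\gamma^{-1}-1)x$,
\begin{align*}
v_x(\gamma)&=\frac{(1-2\gamma)^2}{4x^2}\Big\{g_0^2(\theta)+g_1^2(\theta)+\int_1^\infty f_\theta^2(t)\,dt\Big\},\\
\mu_x&=\frac{1-2\gamma}{2\gamma x}\int_0^1\{g_1(\theta)+tf_\theta'(t)\}\frac{t^{-\rho}-1}{\rho}\,dt.
\end{align*}
For $x\le\gamma/(1-\gamma)$ we have $v_x(\gamma)=\gamma^2\{1+(m(\gamma)-\log x)^2\}$.

(b) If $x_n\to\infty$, then
\begin{align*}
\sqrt N\,\mathcal E_n&\dto\mathcal N\Big(0,\frac{6\gamma^3(1-2\gamma)}{(1-3\gamma)(1-4\gamma)}\Big),&&\gamma<\tfrac14,\\
\sqrt{N/\log x_n}\;\mathcal E_n&\dto\mathcal N(0,3/16),&&\gamma=\tfrac14,\\
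\sqrt k\,x_n^{1-2\gamma}\,\mathcal E_n&\dto\frac{2\gamma(\gamma^{-1}-1)^{2\gamma}}{1-2\gamma}\,
\mathcal N\Big(\frac{-\lambda\rho}{(1-\rho)(1-2\gamma-\rho)},\frac{\gamma^2}{4\gamma-1}\Big),&&\gamma>\tfrac14.
\end{align*}
\end{corollary}

In part (b), the error comes from the empirical part of $\widehat F$ when $\gamma\le1/4$. When $\gamma>1/4$, the fitted tail contributes to the leading order, however far the level lies below the threshold.

\subsubsection{Extreme level}

\begin{corollary}\label{corext}
Assume all the conditions of Theorem \ref{clt}, with $\rho<0$. If $x_n\to0$, and in particular if $N$ is bounded, then
\[
\frac{\sqrt k}{\log(1/x_n)}\,\mathcal E_n\dto\mathcal N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).
\]
\end{corollary}

This is the usual limit for Weissman extrapolation, also found by \citet{CMY24}. The gain here is that $\sqrt k/U(n/k)$ need not be bounded, so $k$ can be larger by a power of $n$ whenever $\rho<-\gamma$. One confidence interval serves in all the regimes above.

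\begin{corollary}\label{corci}
Assume all the conditions of Theorem \ref{clt}, with $\rho<0$, $\lambda=0$ and $|\log x_n|=o(\sqrt k)$. Then $\{k/v_{x_n}(\widehat\gamma)\}^{1/2}\mathcal E_n\dto\mathcal N(0,1)$.
\end{corollary}

\subsection{Serial dependence}

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with continuous $F$, and put $V_i=\overline F(X_i)$. Let $\beta(l)$ be the $\beta$-mixing coefficient between $(V_i)_{i\le0}$ and $(V_i)_{i\ge l}$. Let $\zeta(j)$ be the supremum of $|\operatorname{Corr}(g(V_0),\tilde g(V_j))|$ over monotone square-integrable $g,\tilde g$. This is the monotone correlation of \citet{KS78}. We assume:
\begin{description}
\item[(C1)] There are integers $l_n\ge1$ with $n\beta(l_n)/l_n\to0$ and $l_n=o(\sqrt k)$.
\item[(C2)] $\sum_{j\ge1}\zeta(j)<\infty$.
\end{description}
Condition (C1) is weaker than its counterpart in \citet{CMY24}. Condition (C2) replaces their two moment conditions on exceedance counts, and we do not claim that it follows from them. Those conditions concern only the top $O(k)$ observations, whereas here $N/k$ may be unbounded.

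\begin{theorem}\label{mix}
Assume (A1)--(A4), (C1) and (C2). Then $\mathcal E_n=O_p(\omega_n)$, and
\[
\Lambda_n=1+2\sum_{j\ge1}\operatorname{Corr}(\psi_n(V_0),\psi_n(V_j))
\]
is bounded. Along any subsequence on which $\Lambda_n\to\Lambda$, we have $(\mathcal E_n-B_n)/\omega_n\dto\mathcal N(0,\Lambda)$, and Corollaries \ref{corint}--\ref{corci} hold with their variances multiplied by $\Lambda$.
\end{theorem}

The dependence conditions cover the model that \citet{CMY24} fit to financial returns.

\begin{proposition}\label{garch}
Let $X_i=\sigma_iZ_i$, $\sigma_i^2=\alpha_0+\alpha_1X_{i-1}^2+\beta_0\sigma_{i-1}^2$, be a stationary GARCH(1,1) process with standardized Student innovations, positive coefficients and $\alpha_1+\beta_0<1$. Then (C2) holds, and (C1) holds whenever $\log n=o(\sqrt k)$.
\end{proposition}

For returns the left tail is also heavy, and (A4) can fail if $\tau_n\to1$ slowly. The remedy is to fit both tails.

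\begin{proposition}\label{two}
Suppose that the tail quantile function $U_-$ of $-X$ satisfies (A1), with its own parameters and auxiliary function $A_-$. Suppose also that $\sqrt kA_-(n/k)=O(1)$ and $U_-(t)=O(U(t))$. Modify $\widehat F$ by replacing the $k$ smallest observations with the reflection of the Pareto tail fitted to $-X_1,\dots,-X_n$. Then Theorems \ref{clt} and \ref{mix} hold for the modified estimator without (A4).
\end{proposition}

\section{Optimality}\label{optimality}

In this section the observations are i.i.d., $k_*=n^{2b/(1+2b)}$, and the estimator uses $k=\lceil k_*\rceil$. Define
\[
r_n(\gamma)=\begin{cases}
k_*^{-1/2}\{1+\log(k_*/N)\},&N\le k_*,\\[2pt]
N^{-1/2}\big\{1+\int_1^{N/k_*}t^{4\gamma-2}dt\big\}^{1/2},&N>k_*,
\end{cases}
\]
and
\[
R_n(\gamma)=r_n(\gamma)+(1-\tau_n)^{2\gamma}n^{2/p-1}.
\]
The second term is the cost of the left tail, and it is negligible if $p=4$. Let $\mathcal H_n(\gamma)=\{F\in\mathcal H:|\gamma_F-\gamma|\le k_*^{-1/2}\}$. Infima below are over all estimators $T_n$.

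\begin{theorem}\label{minimax}
Let $\tau_n\to1$ and $\gamma\in(\gamma_-,\gamma_+)$.

(a) If $\log(1-\tau_n)=o(\sqrt{k_*})$, then
\begin{equation}\label{upper}
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal H}P_F\big(|\mathcal E_n|>CR_n(\gamma_F)\big)=0,
\end{equation}
and there is $c>0$ such that
\begin{equation}\label{lower}
\liminf_{n\to\infty}\inf_{T_n}\sup_{F\in\mathcal H_n(\gamma)}P_F\Big(\Big|\frac{T_n}{\dev_{\tau_n}(F)}-1\Big|>cR_n(\gamma)\Big)\ge\frac14.
\end{equation}

(b) If $\liminf|\log(1-\tau_n)|/\sqrt{k_*}>0$, then \eqref{lower} holds with $R_n(\gamma)$ replaced by $1$.
\end{theorem}

In case (a), $R_n(\gamma)\to0$ and $R_n(\gamma_F)/R_n(\gamma)\to1$ uniformly on $\mathcal H_n(\gamma)$, so the two bounds match. In case (b) no estimator is uniformly consistent in relative error. Thus $\hdev_{\tau_n}$ is rate optimal along every sequence of high levels at which uniformly consistent estimation is possible.

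\begin{theorem}\label{sharp}
Let $\gamma\in[\gamma_-,\gamma_+]$ with $\gamma\le1/4$, and let $\tau_n\to1$ with $N/k_*\to\infty$. Put
\[
\bar\omega_n^2=\frac{6\gamma^3(1-2\gamma)}{(1-3\gamma)(1-4\gamma)N}\ \ (\gamma<\tfrac14),\qquad
\bar\omega_n^2=\frac{3\log(N/k_*)}{16N}\ \ (\gamma=\tfrac14),
\]
and assume $(1-\tau_n)^{2\gamma}n^{2/p-1}=o(\bar\omega_n)$. Then for every $c>0$, with suprema over $\{F\in\mathcal H:\gamma_F=\gamma\}$,
\[
\lim_{n\to\infty}\sup_FP_F(|\mathcal E_n|>c\bar\omega_n)
=\lim_{n\to\infty}\inf_{T_n}\sup_FP_F\Big(\Big|\frac{T_n}{\dev_{\tau_n}(F)}-1\Big|>c\bar\omega_n\Big)=2\Phi(-c),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\section{Examples}\label{examples}

Take $\gamma=1/3$. The Pareto law $\overline F(y)=(1+y)^{-3}$, the Student $t_3$ law and the Fr\'echet law $F(y)=\exp(-y^{-3})$ have $b=-\rho=1/3$, $2/3$ and $1$, respectively. For all three, \eqref{old} requires $N=O(n^{2/5})$. The table compares the smallest error orders provided by Theorems 3 and 4 of \citet{CMY24} with those of Corollaries \ref{corint} and \ref{corext} for $k=\lceil k_*\rceil$. For the Student law, (A4) holds at these levels with $p$ slightly below $3$. The entries are theoretical orders, not simulation results.

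\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}\hline
&$k_*$&$1-\tau_n=n^{-1}$&$1-\tau_n=n^{-3/4}$&$1-\tau_n=n^{-1/4}$\\\hline
Earlier results, all three laws&&$n^{-1/5}\log n$&$n^{-1/8}$&not covered\\
Pareto&$n^{2/5}$&$n^{-1/5}\log n$&$n^{-1/5}\log n$&$n^{-19/60}$\\
Student&$n^{4/7}$&$n^{-2/7}\log n$&$n^{-2/7}\log n$&$n^{-29/84}$\\
Fr\'echet&$n^{2/3}$&$n^{-1/3}\log n$&$n^{-1/3}\log n$&$n^{-13/36}$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{conclusion}

The deviatile of one fitted distribution is asymptotically normal from the lowest intermediate levels to levels far outside the sample, and for independent data it is minimax rate optimal throughout. \citet{CMY24} left the choice of $k$ open. For the present estimator, the order $n^{2b/(1+2b)}$ is optimal at every high level. This choice uses $b$, and we have not studied adaptation to an unknown $b$.

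\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{pert}]
Let $L(y)=y^2+\kappa y_+^2$. Since $L(y)-y^2$ is convex,
\begin{equation}\label{strong}
L(y+z)\ge L(y)+L'(y)z+z^2.
\end{equation}
The first-order condition for $e$ is $\int L'(y-e)\,dF=0$. Put $H(z)=\int L(y-z)\,dF_1(y)$. Then $H'(e)=-2\Delta[y+\kappa(y-e)_+]$, and \eqref{strong} gives $H(e)-H'(e)^2/4\le\min H\le H(e)$. This is \eqref{p1}. For \eqref{p2}, apply \eqref{strong} with $y=Q-e$ and $z=Q_1-Q-c$, integrate, and minimize over $c$.
\end{proof}

\subsection*{A common framework}

To obtain uniform results, we allow $Q$ and $\gamma$ to depend on $n$. We write $X_i=Q(V_i)$, where $(V_i)$ is a fixed stationary sequence of uniform variables satisfying (C1) and (C2). Independent samples have this form with $l_n=1$, whether or not $F$ is continuous. Abbreviate
\[
\varepsilon=1-\tau_n,\quad s=k/n,\quad x=\varepsilon/s,\quad q=Q(\varepsilon),\quad e=e_{\tau_n},\quad u=Q(s),\quad\widehat u=X_{n-k,n}.
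\]
The letter $e$ always denotes the expectile. We assume $\varepsilon\to0$, $s\to0$, $k\to\infty$ and the following.
\begin{description}
\item[(G1)] $\gamma$ stays in a compact subset of $(0,1/2)$, and $E[X^2]$ and $E[X_-^p]$ are bounded. There are $v_0\in(0,1)$ and a nondecreasing function $a$ with $a(0+)=0$, neither depending on $n$, such that $\inf_nQ(v_0)>0$ and
\[
|\log\{t^\gamma Q(vt)/Q(v)\}|\le a(v)(1+|\log t|),\qquad v\le v_0,\quad t\le1.
\]
\item[(G2)] $a_n:=a(2s)=O(k^{-1/2})$ and $\log_+(1/x)=o(\sqrt k)$.
\end{description}
In particular,
\begin{equation}\label{dn}
|d_n(t)|\le a_n(1+|\log t|),\qquad0<t\le2.
\end{equation}
Under (A1)--(A3) and $E[X_-^p]<\infty$, these conditions hold with $a(v)=C\sup_{t\ge1/v}|A(t)|$. Indeed, use \eqref{drees} for $1\le y\le2$ and sum over successive doublings. In that case $a_n=O(|A(n/k)|)$. Any sequence in $\mathcal H$ satisfies (G1) with $a(v)=2Kv^b$, and it satisfies (G2) in the setting of Theorem \ref{minimax}(a).

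Put $C_0=1$, $C_1=\gamma/(1-\gamma)$ and $C_2=2\gamma^2/((1-\gamma)(1-2\gamma))$. The first lemma is a uniform version of the first-order expansion of \citet{CMY24}.

\begin{lemma}\label{first}
Under (G1), we have $q\to\infty$, $e\sim(\gamma^{-1}-1)^{-\gamma}q$ and $\dev_{\tau_n}^2\sim e^2/(1-2\gamma)$. Also, $\overline F(ce)\asymp\varepsilon$ for fixed $c>0$, and $E[X^2;X>e]\asymp\varepsilon e^2$. If (G2) holds too, then $\log_+(e/u)=\gamma\log_+(1/x)+O(1)$, and $\theta_n\asymp x$ when $e\ge u$.
\end{lemma}

\begin{proof}
By passing to subsequences we may assume that $\gamma$ converges. Using (G1) at a small fixed $v$ shows that $q\to\infty$. It also gives $Q(\varepsilon t)/q-t^{-\gamma}\to0$ for $t>0$, and $Q(\varepsilon t)/q\le2t^{-\gamma-a(\varepsilon)}$ for $t\le1$. For $j=0,1,2$, reading $y_+^0$ as $1_{\{y>0\}}$, dominated convergence yields
\[
\frac{E(X-cq)_+^j}{\varepsilon q^j}=\int_0^{1/\varepsilon}\Big(\frac{Q(\varepsilon t)}q-c\Big)_+^jdt=C_jc^{\,j-1/\gamma}+o(1).
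\]
By monotonicity, the integrand vanishes outside a bounded interval and the convergence is locally uniform in $c>0$. The ratio $e/q$ is the zero of the increasing function
\[
c\mapsto c-\{E[X]+\kappa E(X-cq)_+\}/q=c-C_1c^{1-1/\gamma}+o(1).
\]
Hence $e/q=C_1^\gamma+o(1)$ and $\dev_{\tau_n}^2/e^2=1+C_2/C_1+o(1)$. The claims under (G1) follow. If $x>1$, then $u\ge q>e$ for large $n$, since $C_1<1$. If $x\le1$, then $\log(q/u)=\gamma\log(1/x)+d_n(x)$, and $d_n(x)\to0$ by \eqref{dn} and (G2). This proves the rest.
\end{proof}

For $\varphi\in L^2(0,1)$, put $\G\varphi=n^{-1/2}\sum_{i=1}^n\{\varphi(V_i)-\int\varphi\}$. Let $\|\varphi\|_*$ be the infimum of $\sum_i\|\varphi_i\|_2$ over representations of $\varphi$ as a finite sum of monotone functions $\varphi_i$. Put $\Sigma(\varphi)=\sum_{j\in\mathbb Z}\Cov(\varphi(V_0),\varphi(V_j))$.

\begin{lemma}\label{blocks}
(a) $E(\G\varphi)^2$ and $\Sigma(\varphi)$ are at most $C\|\varphi\|_*^2$.

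(b) If $\|\varphi_n\|_*=O(1)$ and $\|\varphi_n\|_2\to0$, then $\G\varphi_n=o_p(1)$.

(c) Let $\|\varphi_n\|_*=O(1)$ and $\Sigma(\varphi_n)\to\Lambda$. If there are $\tilde\varphi_n$ with $\|\varphi_n-\tilde\varphi_n\|_*\to0$ and $\|\tilde\varphi_n\|_\infty=o(\sqrt n/l_n)$, then $\G\varphi_n\dto\mathcal N(0,\Lambda)$.
\end{lemma}

\begin{proof}
The covariance at lag $j\ge1$ is at most $\min(\|\varphi\|_2^2,\zeta(j)\|\varphi\|_*^2)$ in absolute value. This gives (a), and (b) by dominated convergence. It also bounds the variance of a sum over any index set $I$ by $C|I|\|\varphi\|_*^2$.

In (c) we may take $\varphi_n=\tilde\varphi_n$, by (a) and because $\Sigma^{1/2}$ is a seminorm. Choose integers $m_n=o(n)$ with $l_n=o(m_n)$ and $m_n\|\varphi_n\|_\infty=o(\sqrt n)$. Cut the sample into blocks of length $m_n$ separated by gaps of length $l_n$. The $o(n)$ indices outside complete blocks contribute $o_p(1)$. The joint law of $J$ such blocks is within $(J-1)\beta(l_n)$ of the product law in total variation \citep{E84}, and this tends to zero by (C1). The centered block sums are uniformly $o(\sqrt n)$. Their variance divided by $m_n$ differs from $\Sigma(\varphi_n)$ by at most $C\sum_j\min(1,j/m_n)\zeta(j)\to0$. Lindeberg's theorem completes the proof.
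\end{proof}

Next we linearize the partial moments of $\widehat F$. For $z\in\{0,e\}$ and $j\in\{1,2\}$, let
\[
\chi(y)=(y-z)_+^j,\qquad h(y)=\chi(\exp y),\qquad G(y,c)=\int_0^1h(y-c\log t)\,dt.
\]
Write $h'$ for the right derivative of the convex function $h$. Write $G_y,G_c$ for the partial derivatives of $G$ at $(y_0,\gamma)$, where $y_0=\log u$. Define
\begin{gather*}
\ell=\log_+(z/u),\qquad M_j=(u\vee z)^j\exp(-\ell/\gamma),\qquad D_j=\sqrt s\,(1+\ell)M_j,\\
\sigma_j^2(z)=E[\chi^2(X\wedge u)]+D_j^2,\\
\varphi(v)=\chi(Q(v\vee s))+\gamma(G_y-G_c)1_{\{v<s\}}+\gamma G_c\log_+(s/v).
\end{gather*}
By Lemma \ref{first}, $\ell=o(\sqrt k)$. Let $sT$ be the $(k+1)$th smallest of $V_1,\dots,V_n$, so that $\widehat u=Q(sT)$.

\begin{lemma}\label{lin}
Under (G1) and (G2), $T-1$ and $\widehat\gamma-\gamma$ are $O_p(k^{-1/2})$, and
\begin{equation}\label{lineq}
\begin{split}
\int\chi\,d(\widehat F-F)={}&\frac{\G\varphi}{\sqrt n}+s\int_0^1\{G_c-h'(y_0-\gamma\log t)\}d_n(t)\,dt\\
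&+\frac{D_j}{\sqrt n}\big\{O(\sqrt k\,|d_n(T)|)+o_p(1)\big\}.
\end{split}
\end{equation}
Here $\|\varphi\|_*\lesssim\sigma_j(z)$, the second term is $O(\sqrt k\,a_nD_j/\sqrt n)$, and the whole expression is $O_p(\sigma_j(z)/\sqrt n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothness of $G$.} If $\exp y\le z$, then
\begin{equation}\label{Gform}
G(y,c)=C_j(c)\,z^j\exp\{-(\log z-y)/c\},
\end{equation}
where $C_j(c)$ is $C_j$ with $\gamma$ replaced by $c$. If $\exp y\ge z$, then
\begin{equation}\label{Gform2}
G(y,c)=\sum_{i=0}^j\binom ji(-z)^{j-i}\frac{\exp(iy)}{1-ic}.
\end{equation}
From $G(y,c)=c^{-1}\int_0^\infty h(y+w)\exp(-w/c)\,dw$ we obtain
\begin{equation}\label{Gder}
c\,\partial_yG=G-h(y),\qquad c\,\partial_cG=\int_0^1h(y-c\log t)(-\log t-1)\,dt.
\end{equation}
So $G$ is continuously differentiable, also across $\exp y=z$.

Consider the set $|y-y_0|+|c-\gamma|\le c_1/(1+\ell)$, for a small constant $c_1$. On this set, \eqref{Gform} is of order $M_j$ wherever it applies, and each differentiation costs a factor $O(1+\ell)$. Formula \eqref{Gform2} can apply only if $\ell\le c_1$, and then $M_j\asymp u^j$. Thus on this set $\nabla G$ is $O((1+\ell)M_j)$ and has Lipschitz constant $O((1+\ell)^2M_j)$. Also $h'(y)=O(M_j)$ there, since $h'(y)=0$ for $\exp y<z$. The three summands of $\varphi$ are monotone, so $\|\varphi\|_*\lesssim\sigma_j(z)$.

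\emph{Step 2: the threshold.} Let $\nu(t)=k^{-1}\#\{i:V_i<st\}$. By Lemma \ref{blocks}(a), $E(\nu(t)-t)^2\le C/k$ for $t\le2$. Since $\nu(t)\le1$ exactly when $t\le T$, Chebyshev's inequality gives $T-1=O_p(k^{-1/2})$. Lemma \ref{blocks}(b), applied to interval indicators divided by $\sqrt s$, gives
\[
\sqrt k\{\nu(1+w/\sqrt k)-\nu(1)\}=w+o_p(1)
\]
for fixed $w$. By monotonicity this holds locally uniformly in $w$. Hence $T-1=1-\nu(1)+o_p(k^{-1/2})$, and
\begin{equation}\label{Y}
Y:=\log(\widehat u/u)=\gamma(\nu(1)-1)+d_n(T)+o_p(k^{-1/2})=O_p(k^{-1/2}).
\end{equation}
For $y$ strictly between $u$ and $\widehat u$, the number of observations exceeding $y$ lies between $k$ and $k\nu(1)$. Integrating this number against $dg(y)$, for $g=\chi$ or $g=\log$, gives
\begin{equation}\label{swap}
\frac1n\sum_{i=1}^n\{g(X_i\wedge\widehat u)-g(X_i\wedge u)\}=s\{g(\widehat u)-g(u)\}\{1+O_p(k^{-1/2})\}.
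\end{equation}
Terms with $X_i\le u\wedge\widehat u$ are read as zero.

\emph{Step 3: the Hill estimator.} Let $W=k^{-1}\sum_i\log_+(X_i/u)$. By \eqref{swap}, $\widehat\gamma=W-Y+O_p(1/k)$. The function
\[
s^{-1/2}d_n(v/s)1_{\{v<s\}}=s^{-1/2}\big\{\log(Q(v\wedge s)/u)-\gamma\log_+(s/v)\big\}
\]
satisfies the hypotheses of Lemma \ref{blocks}(b), by \eqref{dn}. Therefore
\begin{equation}\label{W}
W-\gamma=\frac{\gamma\sqrt n}{k}\G\log_+(s/\cdot)+\int_0^1d_n(t)\,dt+o_p(k^{-1/2})=O_p(k^{-1/2}).
\end{equation}

\emph{Step 4: the fitted moment.} By definition,
\[
\int\chi\,d\widehat F=\frac1n\sum_i\chi(X_i\wedge\widehat u)+s\{G(y_0+Y,\widehat\gamma)-\chi(\widehat u)\}.
\]
Use \eqref{swap}, Step 1 and $\widehat\gamma=W-Y+O_p(1/k)$ to obtain
\begin{equation}\label{fit}
\begin{split}
\int\chi\,d\widehat F={}&\frac1n\sum_i\chi(X_i\wedge u)+s\{G(y_0,\gamma)-\chi(u)\}\\
&+s(G_y-G_c)Y+sG_c(W-\gamma)+O_p\big(s(1+\ell)^2M_j/k\big).
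\end{split}
\end{equation}
The remainder is $o_p(D_j/\sqrt n)$, because $\ell=o(\sqrt k)$.

\emph{Step 5: the true moment.} We have
\[
\int\chi\,dF=E[\chi(X\wedge u)]+s\Big\{\int_0^1h(y_0-\gamma\log t+d_n(t))\,dt-\chi(u)\Big\}.
\]
For $|d|\le\bar d$, convexity gives
\[
0\le h(y+d)-h(y)-h'(y)d\le h(y+\bar d)+h(y-\bar d)-2h(y).
\]
Take $y=y_0-\gamma\log t$, $d=d_n(t)$ and $\bar d=a_n(1-\log t)$. The upper bound integrates to
\[
G(y_0+a_n,\gamma+a_n)+G(y_0-a_n,\gamma-a_n)-2G(y_0,\gamma)=O((1+\ell)^2M_j/k).
\]
Hence
\[
\int\chi\,dF=E[\chi(X\wedge u)]+s\{G(y_0,\gamma)-\chi(u)\}+s\int_0^1h'(y_0-\gamma\log t)d_n(t)\,dt+o(D_j/\sqrt n).
\]
Subtracting this from \eqref{fit} and inserting \eqref{Y} and \eqref{W} proves \eqref{lineq}. The remaining bounds follow from \eqref{dn}, Lemma \ref{blocks}(a) and the identity $\int_0^1h'(y_0-\gamma\log t)(1-\log t)\,dt=G_y+G_c$.
\end{proof}

From now on, $\varphi$, $\ell$, $M_j$ and $D=D_2$ refer to $z=e$, with $j=2$ in $\varphi$. We put $\sigma=\sigma_2(e)$.

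\begin{lemma}\label{main}
Assume (G1) and (G2). Then $\omega_n\asymp\sigma/(\sqrt n\,\varepsilon e^2)$, the bounds \eqref{order} hold, $B_n=O(\omega_n\sqrt k\,a_nD/\sigma)$, and
\begin{equation}\label{rate}
\mathcal E_n=O_p(\omega_n+n^{2/p-1}q^{-2}).
\end{equation}
If $n^{2/p-1}q^{-2}=o(\omega_n)$, then
\begin{equation}\label{rep}
\frac{\mathcal E_n-B_n}{\omega_n}=\frac{\G\psi_n}{\|\psi_n\|_2}+O\Big(\frac D\sigma\sqrt k\,|d_n(T)|\Big)+o_p(1).
\end{equation}
Finally, $\Lambda_n$ is bounded, and $\G\psi_n/\|\psi_n\|_2\dto\mathcal N(0,\Lambda)$ whenever $\Lambda_n\to\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the scale.} By \eqref{Gder}, we have $G(y_0,\gamma)=e^2g_0(\theta_n)$, $\gamma G_c=e^2g_1(\theta_n)$ and
\[
\psi_n=\frac{1-2\gamma}{2\varepsilon e^2}\,\varphi.
\]
The same factor turns the second term of \eqref{lineq} into $B_n$. Moreover,
\begin{equation}\label{norm}
\|\varphi\|_2^2=\int_s^1(Q-e)_+^4\,dv+s\{G^2(y_0,\gamma)+\gamma^2G_c^2\}.
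\end{equation}
If $e\le u$, then $G(y_0,\gamma)\ge C_2u^2$. If $e>u$, then \eqref{Gform} gives $G(y_0,\gamma)=C_2M_2$ and $G_c\ge C_2M_2\ell/\gamma^2$. In both cases $\|\varphi\|_2\asymp\sigma$. This gives the stated orders of $\omega_n$ and $B_n$.

If $e\ge u$, then $\sigma=\sqrt s(1+\ell)e^2\theta_n$, so $\omega_n\asymp(1+\ell)/\sqrt k$ by Lemma \ref{first}. Now let $e<u$. Then $su^2\le E[X^2;X>e]\lesssim\varepsilon e^2$ and $\sigma^2\le2u^2E[X^2;X>e]$. Thus $\omega_n^2\lesssim u^2/(n\varepsilon e^2)\lesssim1/k$. We also have
\begin{equation}\label{siglow}
\sigma^2/e^4\ge\overline F(2e)\asymp\varepsilon\qquad(e<u).
\end{equation}
For $u\ge2e$ this follows from the first term of $\sigma^2$. For $u<2e$ it follows from $\overline F(2e)\le s\le D^2/e^4$. This proves \eqref{order}. In particular, $\omega_n\to0$ and $\sqrt n\,\omega_n\to\infty$.

\emph{Step 2: the other terms of \eqref{p1}.} Take $F_1=\widehat F$. The inequality $y_+^2\le1_{\{y>0\}}+y_+^4$, together with \eqref{siglow} and $M_1\le M_2/e$, shows that $\sigma_1(e)\lesssim\sigma/e$. Next, $\sigma_j^2(0)\le2E(X_+\wedge u)^{2j}$ and $X_+\wedge u\le(X\wedge u-e)_++X_+\wedge e$. Hence $\sigma_1(0)=O(1)$ and $\sigma_2(0)\lesssim\sigma+e$. Lemma \ref{lin} now yields
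\begin{gather*}
\kappa\Delta[(y-e)_+]=O_p(e\omega_n),\qquad\Delta[y_+]=O_p(n^{-1/2}),\\
\Delta[y_+^2]=O_p(\varepsilon e^2\omega_n+e/\sqrt n)=o_p(e^2\omega_n).
\end{gather*}
With probability tending to one, $\widehat F$ is the empirical distribution on the negative half-line. So $\Delta[y_-]=O_p(n^{-1/2})$ by Lemma \ref{blocks}(a). Apply the same lemma to $(X_-\wedge n^{1/p})^2$, whose second moment is $O(n^{4/p-1})$. The rest of $X_-^2$ is nonnegative with mean $O(n^{2/p-1})$. It follows that $\Delta[y_-^2]=O_p(n^{2/p-1})$.

The remainder in \eqref{p1} is therefore $O_p(e^2\omega_n^2)$. By Lemma \ref{first},
\[
\frac{\hdev_{\tau_n}^2}{\dev_{\tau_n}^2}-1=(1+o(1))\frac{1-2\gamma}{\varepsilon e^2}\Delta[(y-e)_+^2]+o_p(\omega_n)+O_p(n^{2/p-1}q^{-2}).
\]
Lemma \ref{lin} and $|\sqrt y-1|\le|y-1|$ give \eqref{rate}. Expanding the square root gives \eqref{rep}.

\emph{Step 3: normality.} The function $\varphi$ vanishes outside a set of measure at most $s+\overline F(e)\to0$. So $\Var\varphi(V_0)\sim\|\varphi\|_2^2$ by the Cauchy--Schwarz inequality. Hence $\Lambda_n=(1+o(1))\Sigma(\varphi/\|\varphi\|_2)$, which is bounded. Choose $K_n\to\infty$ with $K_nl_n=o(\sqrt k)$, and subtract $\gamma G_c(\log(s/v)-K_n)_+$ from $\varphi$. The subtracted function is monotone with $L^2$ norm $o(\sigma)$. What remains is bounded by $CK_n(1+\ell)M_2\lesssim K_n\sigma/\sqrt s=o(\sigma\sqrt n/l_n)$. Lemma \ref{blocks}(c) applies.
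\end{proof}

\subsection*{Proofs for Section \ref{estimation}}

\begin{proof}[Proof of Theorems \ref{clt} and \ref{mix}]
By \eqref{drees} and (A2), $\sqrt k\,d_n(t)\to\lambda(t^{-\rho}-1)/\rho$ locally uniformly on $(0,\infty)$. Since $T\to1$ in probability, $\sqrt k\,d_n(T)=o_p(1)$. Now apply Lemma \ref{main}, noting that $D\le\sigma$ and that $\Lambda_n=1$ under independence. The calculations in the next proof do not use independence, so they also give the last claim of Theorem \ref{mix}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{corint}--\ref{corci}]
For $\rho<0$, \eqref{drees} shows that $v^\gamma Q(v)$ has a finite positive limit as $v\downarrow0$. It also shows that the convergence of $\sqrt k\,d_n$ is uniform on $(0,1]$. Hence $\theta_n\sim(\gamma^{-1}-1)x$. For any $\eta>0$, the quantity $I_n=s^{-1}\int_s^1(Q/e-1)_+^4dv$ eventually satisfies
\begin{equation}\label{sandwich}
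\int_1^\infty f_{(1-\eta)\theta_n}^2\,dt\le I_n\le\int_1^\infty f_{(1+\eta)\theta_n}^2\,dt.
\end{equation}
By \eqref{norm},
\begin{equation}\label{omega}
\omega_n^2=\frac{(1-2\gamma)^2}{4kx^2}\{I_n+g_0^2(\theta_n)+g_1^2(\theta_n)\}.
\end{equation}
The limit in Corollary \ref{corint}(a) follows by continuity in $\theta$.

For $\theta\le1$, the function $f_\theta$ vanishes on $[1,\infty)$, and \eqref{Gform} gives
\[
g_0(\theta)=C_2\theta,\qquad g_1(\theta)=C_2\theta\Big(\frac1{1-\gamma}+\frac1{1-2\gamma}-\log\theta\Big).
\]
Also $\int_0^1|tf_\theta'|\,dt=g_0(\theta)$. This yields the closed form of $v_x(\gamma)$. If $x\to0$, it yields $\sqrt k\,\omega_n\sim\gamma\log(1/x)$ and $\sqrt kB_n/\log(1/x)\to\lambda/(1-\rho)$, which proves Corollary \ref{corext}.

As $\theta\to\infty$, \eqref{Gform2} gives $g_0\sim\theta^{2\gamma}/(1-2\gamma)$ and $g_1\sim2\gamma\theta^{2\gamma}/(1-2\gamma)^2$. Moreover,
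\[
\int_1^\infty f_\theta^2\,dt=\theta\int_{1/\theta}^1(t^{-\gamma}-1)^4dt\sim
\begin{cases}
24\gamma^4\theta\big/\prod_{i=1}^4(1-i\gamma),&\gamma<1/4,\\
\theta\log\theta,&\gamma=1/4,\\
\theta^{4\gamma}/(4\gamma-1),&\gamma>1/4.
\end{cases}
\]
For $\gamma\le1/4$, the term $I_n$ dominates in \eqref{omega}. Then $D=o(\sigma)$ and $B_n=o(\omega_n)$, and the first two limits of Corollary \ref{corint}(b) follow. For $\gamma>1/4$, the variance follows from
\[
\frac1{4\gamma-1}+\frac1{(1-2\gamma)^2}+\frac{4\gamma^2}{(1-2\gamma)^4}=\frac{16\gamma^4}{(4\gamma-1)(1-2\gamma)^4}.
\]
For the bias, $\theta^{-2\gamma}tf_\theta'(t)\to-2\gamma t^{-2\gamma}$ in $L^1(0,1)$, so
\[
\frac{\sqrt k\,xB_n}{\theta_n^{2\gamma}}\to\frac\lambda{(1-2\gamma)(1-\rho)}-\frac\lambda{1-2\gamma-\rho}=\frac{-2\gamma\rho\lambda}{(1-2\gamma)(1-\rho)(1-2\gamma-\rho)}.
\]

For Corollary \ref{corci}, pass to a subsequence on which $x$ converges in $[0,\infty]$, and put $\widehat\theta=(\widehat\gamma^{-1}-1)x$. Then $\widehat\theta/\theta_n\to1$ and $(\widehat\gamma-\gamma)\log x\to0$ in probability. Thus $(\widehat\theta/t)^{\widehat\gamma}=(\theta_n/t)^\gamma(1+o_p(1))$ uniformly for $1\le t\le2\theta_n$. The integral in $v_x(\widehat\gamma)$ therefore obeys the bounds \eqref{sandwich} with probability tending to one. Together with the formulas for $g_0$ and $g_1$, this gives $v_x(\widehat\gamma)/(k\omega_n^2)\to1$ in probability. Since $B_n=o(\omega_n)$ when $\lambda=0$, the claim follows.
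\end{proof}

\begin{proof}[Proof of Proposition \ref{garch}]
We use two known facts about this process. First, $\beta(j)\le C\eta^j$ for some $\eta<1$ \citep{FZ06}, which gives (C1) with $l_n$ a large multiple of $\log n$. We may take $\eta\ge\alpha_1+\beta_0$. Second, $P(X_0^2>y)$ and $P(\sigma_0^2>y)$ are asymptotic to positive multiples of $y^{-\alpha}$, where $\alpha>1$ solves $E(\alpha_1Z_0^2+\beta_0)^\alpha=1$ \citep{MS00}.

We bound joint exceedances by iterating the recursion, as \citet{D00} does for stochastic recurrence equations. For $j\ge1$, write $X_j^2=\Pi_j\sigma_1^2+S_j$. Here $\Pi_j,S_j\ge0$ depend only on $Z_1,\dots,Z_j$, and $E[\Pi_j]=(\alpha_1+\beta_0)^{j-1}$. Independence, $S_j\le X_j^2$ and Markov's inequality give
\[
P(X_0^2>y,X_j^2>y)\le P(X_0^2>y)P(X_0^2>y/2)+2\eta^{j-1}y^{-1}E[\sigma_1^2;X_0^2>y].
\]
For $y\ge1$, the last expectation is at most $yP(X_0^2>y)+E[\sigma_1^2;\sigma_1^2>y]\le CyP(X_0^2>y)$.

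Let each of $I,I'$ be an interval of the form $(0,w)$ or $(1-w,1)$ with $w\le1/2$. Let $v$ be the larger length and $v'$ the smaller. Put $c_j=|\Cov(1_I(V_0),1_{I'}(V_j))|$. Since $F$ is symmetric, the bound above gives $c_j\le C(v^2+\eta^jv)$; for $v$ bounded away from zero this is trivial. Use this bound if $v\le\eta^{j/2}$, and $c_j\le\beta(j)$ otherwise, to get $c_j\le C\eta^{j/2}v$. Since also $c_j\le v'$,
\begin{equation}\label{cj}
c_j\le C\eta^{j/8}\sqrt{vv'}\,(v'/v)^{1/4}.
\end{equation}
For monotone $g$, we have $\|g-g(1/2)\|_2^2\le2\Var g(V_0)$, because $g(1/2)$ is a median. Split $g-g(1/2)$ at $1/2$. Up to sign and reflection, each piece equals $w\mapsto\mu((w,1/2])$ almost everywhere, for a positive measure $\mu$. It is thus a mixture of the indicators above. The numbers $m_i=2^{-i/2}\mu((2^{-i-1},2^{-i}])$ satisfy $\sum_{i\ge1}m_i^2\le4\|g-g(1/2)\|_2^2$. By \eqref{cj}, the covariance at lag $j$ between a piece of $g$ and a piece of $\tilde g$ is at most
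\[
C\eta^{j/8}\sum_{i,i'}m_i\tilde m_{i'}2^{-|i-i'|/4}\le C\eta^{j/8}\Big(\sum_im_i^2\sum_i\tilde m_i^2\Big)^{1/2}
\]
in absolute value. Hence $\zeta(j)\le C\eta^{j/8}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Only $\Delta[y_-]$ and $\Delta[y_-^2]$ change in the proof of Lemma \ref{main}. Conditions (C1) and (C2) are invariant under $V_i\mapsto1-V_i$, so Lemma \ref{lin} with $z=0$ applies to $-X$. Since $U_-=O(U)$, its scales are $O(1+\sigma_j(0))$. Thus $\Delta[y_-]=O_p(n^{-1/2})$ and $\Delta[y_-^2]=o_p(e^2\omega_n)$, and \eqref{rep} holds without (A4).
\end{proof}

\subsection*{Proofs for Section \ref{optimality}}

\begin{proof}[Proof of Theorem \ref{minimax}]
\emph{Upper bound.} It suffices to show that $\mathcal E_n=O_p(R_n(\gamma_{F_n}))$ along every sequence $F_n\in\mathcal H$. Write $\gamma=\gamma_{F_n}$ in this paragraph. We have $Q(v)\asymp v^{-\gamma}$ uniformly for $v\le1/t_0$. By \eqref{rate}, we need only show $\omega_n\lesssim r_n(\gamma)$. For $x\le1$ this is \eqref{order}. For $x>1$ we have $e<u$. Put $J=\int_1^xt^{4\gamma-2}dt$, so that $x^{4\gamma-1}=1+(4\gamma-1)J$. Then
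\[
\sigma^2/e^4\lesssim\int_s^{C\varepsilon}(v/\varepsilon)^{-4\gamma}dv+sx^{4\gamma}\lesssim\varepsilon(1+J).
\]
Hence $\omega_n^2\lesssim(1+J)/N$, which proves \eqref{upper}.

\emph{Reduction to two points.} Let $F_0$ have $Q_0(v)=v^{-\gamma}$, and let $e$ and $q$ refer to $F_0$. Suppose that $F_1\in\mathcal H_n(\gamma)$ and $0<\delta_n\le1$ satisfy
\begin{equation}\label{twopt}
\mathrm{TV}(F_0^{\otimes n},F_1^{\otimes n})\le\tfrac12,\qquad\dev_{\tau_n}^2(F_1)/\dev_{\tau_n}^2(F_0)-1\gtrsim\delta_n.
\end{equation}
For small $c$, the two intervals $\dev_{\tau_n}(F_i)[1-c\delta_n,1+c\delta_n]$ are disjoint. The two error probabilities of any estimator then sum to at least $1/2$. We construct an alternative for each of the two terms of $R_n(\gamma)$, and for each $n$ use the one for the larger term.

\emph{The right tail.} Now let $x=N/k_*$, with $J$ as above if $x>1$. Put $z_0=\log(n/k_*)$, $z_1=\log(1/\varepsilon)$ and $h_0=\min(1,bK)$. Define
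\[
w(z)=\begin{cases}
h_0k_*^{-1/2}\,1_{\{z>z_0\}},&x\le1,\\[2pt]
h_0\{N(1+4\gamma J)\}^{-1/2}\exp\{2\gamma((z\wedge z_0)-z_1)\}\,1_{\{z>z_1\}},&x>1.
\end{cases}
\]
The first case is the classical change of tail index used by \citet{HW84} and \citet{N14}. The second spreads the change over all scales between the level and the threshold. In both cases $w$ is nondecreasing and equals a constant $w_\infty$ on $(z_0,\infty)$. Since $J+x^{4\gamma-1}=1+4\gamma J$, we have
\[
n\int_0^\infty w^2(z)\exp(-z)\,dz=h_0^2,\qquad\text{and hence}\qquad w_\infty\le h_0k_*^{-1/2}.
\]
Let $W(z)=\int_0^zw$, and define $F_1$ by $\log U_1(\exp z)=\gamma(z+W(z))$. Then
\[
\log U_1(\exp z)=\gamma(1+w_\infty)z-\gamma\int_0^\infty(w_\infty-w)+\gamma\int_z^\infty(w_\infty-w).
\]
The first integral is at most $w_\infty z_0\to0$. The second is at most $w_\infty(z_0-z)_+\le(h_0/b)\exp(-bz)$, because $\exp(bz_0)=\sqrt{k_*}$. So $F_1\in\mathcal H_n(\gamma)$ for large $n$.

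Let $Z$ be standard exponential. Then $\gamma^{-1}\log X$ is distributed as $Z$ under $F_0$ and as $Z+W(Z)$ under $F_1$. Since $E[W(Z)]=E[w(Z)]$,
\[
\mathrm{KL}(F_1\|F_0)=E[W(Z)-\log(1+w(Z))]\le\tfrac12E[w^2(Z)]\le\frac1{2n}.
\]
Pinsker's inequality gives the first part of \eqref{twopt}.

For the second part we use \eqref{p2}. By Lemma \ref{first}, $e/q$ has a limit below one, so $Q_0-e\gtrsim Q_0$ on $(0,\varepsilon)$. Also $Q_1-Q_0\ge\gamma W(z)Q_0$ at $v=\exp(-z)$. Integration by parts gives
\begin{align*}
\kappa\int_0^1(Q_0-e)_+(Q_1-Q_0)\,dv&\gtrsim q^2\int_{z_1}^\infty W(z)\exp\{-(1-2\gamma)(z-z_1)\}\,dz\\
&\ge q^2\Big[W(z_1)+\int_{z_1}^\infty w(z)\exp\{-(1-2\gamma)(z-z_1)\}\,dz\Big].
\end{align*}
The bracket is at least $h_0k_*^{-1/2}(1+\log(1/x))$ if $x\le1$, and at least $h_0\{(1+4\gamma J)/N\}^{1/2}$ if $x>1$. In both cases it is $\gtrsim r_n(\gamma)$. The integrand in \eqref{p2} can be negative only where $Q_0<e$. If $x>1$, then $Q_1=Q_0$ there. If $x\le1$, that region contributes at most $2e\int_0^1(Q_1-Q_0)\,dv=O(ew_\infty)=o(q^2r_n(\gamma))$ in absolute value. Therefore
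\[
\dev_{\tau_n}^2(F_1)/\dev_{\tau_n}^2(F_0)-1\gtrsim r_n(\gamma).
\]
This argument used only $\tau_n\to1$. In case (b), $r_n(\gamma)$ is bounded away from zero, so (b) follows.

\emph{The left tail.} Let $Q_1=-(Kn)^{1/p}$ on $(1-1/(4n),1)$ and $Q_1=Q_0$ elsewhere. Then $F_1\in\mathcal H_n(\gamma)$ for large $n$, and the total variation distance in \eqref{twopt} is at most $1/4$. The integral in \eqref{p2} is nonnegative, since both factors are negative where $Q_1\ne Q_0$. The variance in \eqref{p2} is $\gtrsim n^{2/p-1}$. As $\dev_{\tau_n}^2(F_0)\asymp\varepsilon^{-2\gamma}$, relation \eqref{twopt} holds with $\delta_n=\varepsilon^{2\gamma}n^{2/p-1}$. This completes the proof of \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Along any sequence $F_n\in\mathcal H$ with index $\gamma$, we have $Q(v)=\exp(c_{F_n})v^{-\gamma}(1+o(1))$ uniformly for $v\le C\varepsilon$. The calculation for Corollary \ref{corint}(b) therefore gives $\omega_n\sim\bar\omega_n$ and $D=\sqrt s\,u^2=o(\sigma)$. By \eqref{dn} and Lemma \ref{main}, $\mathcal E_n/\bar\omega_n\dto\mathcal N(0,1)$. Hence the first limit equals $2\Phi(-c)$.

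For the lower bound, take $F_0$ with $Q_0(v)=v^{-\gamma}$, and compute all moments under $F_0$. Let
\[
f(y)=(y\wedge u-e)_+^2,\qquad\varsigma^2=\Var f(X),\qquad\xi=(f-E[f(X)])/\varsigma.
\]
By \eqref{norm}, $su^4=o(\sigma^2)$ and $\overline F_0(e)\to0$, we have $\varsigma\sim\|\varphi\|_2$. Thus $\bar\omega_n\sim(1-2\gamma)\varsigma/(2\sqrt n\,\varepsilon e^2)$ and $\|\xi\|_\infty\le u^2/\varsigma=o(s^{-1/2})$. For fixed $h\in\mathbb R$ and large $n$, define $dF_h=(1+h\xi/\sqrt n)\,dF_0$.

For $y\ge1$ we have $\overline F_h(y)=y^{-1/\gamma}(1+\eta(y))$, where $\|\eta\|_\infty=o(k_*^{-1/2})$ and $\eta$ is constant on $[u,\infty)$. Hence $\log U_h(t)-\gamma\log t$ is uniformly $o(k_*^{-1/2})$ and is constant for $t\ge2/s$. For $t\le2/s$ we have $t^{-b}\gtrsim k_*^{-1/2}$. So $F_h$ belongs to $\mathcal H$ and has index $\gamma$ for large $n$.

Since $\|\xi\|_\infty=o(\sqrt n)$, the log-likelihood ratio of $F_h^{\otimes n}$ to $F_0^{\otimes n}$ is $hZ_n-h^2/2+o_p(1)$ under $F_0$, with $Z_n=n^{-1/2}\sum_i\xi(X_i)\dto\mathcal N(0,1)$. In \eqref{p1} we now have $\Delta[g]=hn^{-1/2}E[g(X)\xi(X)]$. Note that $\|\xi\|_\infty E[X^2;X>u]=o(\varsigma)$. Together with the Cauchy--Schwarz inequality and $\sigma_2(0)\lesssim\sigma+e$, this gives
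\begin{gather*}
E[(X-e)_+^2\xi]\sim\varsigma,\qquad E[X^2\xi]=O(\varsigma+e),\\
E[X\xi]=O(1),\qquad E[(X-e)_+\xi]=O(e\sqrt\varepsilon).
\end{gather*}
The remainder in \eqref{p1} is thus $O(e^2/N)=o(e^2\bar\omega_n)$, and
\[
\vartheta_n(h):=\frac{\dev_{\tau_n}(F_h)-\dev_{\tau_n}(F_0)}{\bar\omega_n\,\dev_{\tau_n}(F_0)}\to h.
\]
We apply the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW96}. Given the likelihood expansion above and $\vartheta_n(h)\to h$, it states that any estimators $S_n$ satisfy
\[
\sup_{I\subset\mathbb R\text{ finite}}\liminf_{n\to\infty}\max_{h\in I}P_{F_h}(|S_n-\vartheta_n(h)|>c')\ge2\Phi(-c'),\qquad c'>0.
\]
Take $S_n=(T_n/\dev_{\tau_n}(F_0)-1)/\bar\omega_n$, use $\dev_{\tau_n}(F_h)\sim\dev_{\tau_n}(F_0)$, and let $c'\downarrow c$.
\end{proof}

\end{document}
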